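\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{A Short Consistency Proof for the Imputation-Consistency Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The imputation-consistency algorithm of Liang, Jia, Xue, Li and Luo estimates a high-dimensional parameter from incomplete data by alternating random imputation with regularized estimation. The consistency of its iterates, and of their average, was derived from the ergodicity of a Markov chain. We give a short proof that needs no Markov chain theory: one update is inaccurate with exponentially small probability, and a contraction forgets all but the latest updates. For likelihood-based updates we state a covering condition that the original proof uses tacitly, and we show by example that the theorem is false without it. A second example shows that the original limit on the length of an averaged run cannot simply be dropped. We remove that limit under a mild tail condition.
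\end{abstract}

\section{Introduction}

Incomplete data are usually analyzed by alternating between filling in what is missing and refitting the model. The EM algorithm (Dempster et al., 1977) fills in a conditional expectation. The stochastic EM algorithm (Celeux and Diebolt, 1985) fills in a random draw, so that its estimates form a Markov chain, which was studied by Nielsen (2000).

For models with more parameters than observations, Liang et al.\ (2018) proposed the imputation-consistency (IC) algorithm, in which the refitting may be done by any consistent procedure. Their main result, Theorem 4, states that the iterates and their average are consistent.\footnote{Statement numbers, and all comments on hypotheses, refer to arXiv:1802.02251v1. The journal version calls the method imputation-regularized optimization.} Its proof first treats a single update. It then uses irreducibility, the weak Feller property and a drift inequality to obtain positive Harris recurrence, bounds the error under the stationary law, and applies the ergodic theorem. Later work on stochastic neural networks builds on this theory, see e.g., Sun and Liang (2022), Fang and Liang (2026) and Kim et al.\ (2026).

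Another line of work regards such algorithms as perturbed contractions, whose stability is classical (Ostrowski, 1967). The closest argument to ours is that of Balakrishnan et al.\ (2017; Theorem 2 of the arXiv version). They iterate a contraction inequality for the EM algorithm on the event that all updates are accurate. Wang et al.\ (2014) and Yi and Caramanis (2015) give high-dimensional versions, and Zhang and Li (2026) analyze an IC-type iteration for Cox regression under a local contraction condition. With fresh random imputations, however, a long enough run will in general contain inaccurate updates, so this argument does not reach arbitrarily late iterates.

We observe that it suffices to restart the contraction argument shortly before the iteration of interest. The error at the restart is controlled by the length of the next step, and hence by the moment bound that the theorem already assumes. This replaces the whole ergodic part of the proof by a few lines. For the single update we keep the decomposition of Liang et al.\ (2018), and their use of symmetrization and Bernstein's inequality. Since only one tail bound is required, Orlicz norms and maxima over paths are not needed.

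Section 2 describes the algorithm and the result. Section 3 gives two counterexamples that explain the form of the hypotheses, and Section 4 is a brief discussion. The conditions, theorems and complete proofs are in the Appendix, which does not depend on Section 3.

\section{The Imputation-Consistency Algorithm}

\subsection{The Algorithm}

Let $(Y_i,Z_i)$, $i=1,\ldots,n$, be independent with density $f_{\theta^*}$, where $Y_i$ is observed and $Z_i$ is missing. The model, the parameter space $\Theta_n\subset\mathbb R^p$ and the true value $\theta^*$ may all depend on $n$. Write $\ell_\theta=\log f_\theta$, and let $h(z|y,u)$ be the conditional density of $Z_i$ given $Y_i=y$ under the parameter $u$. Put
\[
q_{\theta,u}(y)=\int \ell_\theta(y,z)h(z|y,u)\,dz,\qquad
G_n(\theta|u)=E_{\theta^*}q_{\theta,u}(Y_1),\qquad
M(u)=\arg\max_{\theta\in\Theta_n}G_n(\theta|u).
\]
From an initial value $\theta_n^{(0)}$, the algorithm repeats two steps.
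\begin{itemize}
\item {\bf I-step}: {\it Generate $\tilde Z_i\sim h(\cdot|Y_i,\theta_n^{(t)})$ afresh, independently for $i=1,\ldots,n$.}
\item {\bf C-step}: {\it Compute from the pairs $(Y_i,\tilde Z_i)$ a consistent estimate $\theta_n^{(t+1)}$ of $M(\theta_n^{(t)})$.}
\end{itemize}
The standard C-step is
\begin{equation}\label{cstep}
\theta_n^{(t+1)}\in\arg\max_{\theta\in\Theta_n}\{\hat G_n(\theta)-\pen_n(\theta)\},\qquad
\hat G_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(Y_i,\tilde Z_i),
\end{equation}
with a penalty taking values in $[0,\infty]$. A zero penalty gives maximum likelihood.

\subsection{The Consistency Result}

Theorem \ref{main} of the Appendix states that, for almost every sequence of observed data,
\begin{equation}\label{goal}
\|\theta_n^{(t)}-\theta^*\|=o_p(1),\qquad
\Big\|\frac1T\sum_{t=1}^T\theta_n^{(t)}-\theta^*\Big\|=o_p(1).
\end{equation}
The first limit holds as $n,t\to\infty$ at arbitrary relative rates, and the second as $n,T\to\infty$ with $\log T=o(n)$. The hypotheses are those of Liang et al.\ (2018), with two points made explicit. Neither appears in the wording of their Theorem 4, which is false if either is left out.

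The first point concerns metric entropy. Their condition (A2) provides small nets for the conditional means $q_{\theta,u}$. The proof of their Theorem 1 also uses these nets for the imputed log-likelihood. We state this requirement as condition (A2$'$), and Section 3.2 shows that both limits in (\ref{goal}) can fail without it. It serves only to prove that (\ref{cstep}) is a consistent C-step. If that is known by other means, as the definition of the algorithm presumes, then (A2$'$) is not needed; see Corollary \ref{general}.

The second point is the restriction $\log T=o(n)$. They impose it in Theorem 1 and carry it to the later theorems in Remark R2. Section 3.3 shows that the average can be inconsistent without it. Corollary \ref{long} allows every $T\to\infty$ under a tail condition, which covers the polynomially growing parameter spaces of their Remark R1.

\section{Two Counterexamples}

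\subsection{The Model}

Let $Y\in\{-1,1\}$ and $Z\in\{1,\ldots,L\}$. For $a\in[0,1]$ and $w\in[0,1]^L$, consider the density
\[
f(y,z)=\Big(1+\frac{y\sqrt a}{4}\Big)\frac{1+w_z}{1+\bar w},\qquad \bar w=\frac1L\sum_{j=1}^L w_j,
\]
with respect to the uniform distribution. In both examples $(a,w)$ is a continuous function of $\theta$ with $\bar w\le a/128$. The true value $\theta^*=0$ gives $(a,w)=(0,0)$, the algorithm starts there, and the C-step is maximum likelihood.

Since $|\ell_\theta|\le1$ and $Y$ takes only two values, conditions (A1)--(A3) hold, both as stated in the Appendix and as printed in Liang et al.\ (2018). Each value of $Z$ has probability at most $2/L$ under every parameter, so
\[
G_n(\theta|u)\le\tfrac12\log(1-a/16)+2\bar w\le-a/64,\qquad G_n(0|u)=0.
\]
In both examples $a\ge\min(\|\theta\|/2,1)$. Hence $M\equiv0$, and (A4) and (A5) hold as well.

\subsection{An Example on Metric Entropy}

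Take $n\ge12$, $L=n^3$ and
\[
\Theta_n=\Big\{(a,w/n):\ a\in[0,1],\ w\in[0,1]^L,\ \textstyle\sum_jw_j\le na\Big\}.
\]
This set is compact and convex. On it $\|\theta\|\le2a\le2$, so the iterates have bounded moments.

At each iteration the imputed values are distinct with probability at least $1-1/n$. On that event $\hat G_n(\theta)\le\sqrt a/4+a$, which is at most $3/8$ if $a\le1/4$. On the other hand, taking $a=1$ and $w$ equal to the indicator of the imputed values gives $\hat G_n\ge\log(3/2)-n^{-2}>3/8$. Thus, for each $t\ge1$, the first coordinate of $\theta_n^{(t)}$ exceeds $1/4$ with probability at least $1-1/n$. By Markov's inequality, that of the average exceeds $1/8$ with probability at least $1-2/n$. Both limits in (\ref{goal}) fail.

\subsection{An Example on Long Runs}

Take $L=128$, $\Theta_n=[0,\infty)$, $a=\min(\theta,1)$ and $w=(a,0,\ldots,0)$. Now (A2$'$) also holds, with a finite grid of values of $a$ as the net. If $J$ of the imputed values equal $1$, then
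\[
\hat G_n=\frac1n\sum_{i=1}^n\log(1+Y_i\sqrt a/4)+\frac Jn\log(1+a)-\log(1+a/128).
\]
The smallest maximizer $a(J)$ is nondecreasing in $J$, because $\log(1+a)$ is increasing. Moreover $a(n)=1$. Indeed, for $J=n$ the function is at most $1/8$ when $\sqrt a\le1/4$. Beyond that point its derivative in $\sqrt a$ is at least $-1/3+8/17-1/64>0$, and its value at $a=1$ is at least $\log(3/2)-1/128>1/8$. So every $\theta\ge1$ is a maximizer when $J=n$.

Fix the observed data. The successive counts form a finite Markov chain with positive transition probabilities: $J_{t+1}$ is binomial with success probability $(1+a(J_t))/(128+a(J_t))$. Let $\pi$ be the stationary probability of the state $n$. The chain is stochastically monotone and $J_1$ is stochastically smaller than the stationary law, so $P(J_t=n)\le\pi$ for all $t$.

Let the C-step return the maximizer $a(J)$ if $J<n$, and the maximizer $1/\pi$ if $J=n$. Then $E\theta_n^{(t)}\le2$ for all $n$ and $t$. Yet for each fixed $n$ the average converges almost surely to a limit of at least $1$. There are finitely many data sets of each size, so the second limit in (\ref{goal}) fails when $T=T_n$ grows fast enough.

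\section{Discussion}

Consistency of the IC algorithm rests on the accuracy of one update and on the contraction property of $M$. It does not require a stationary distribution, and we make no claim about ergodicity. The argument also avoids a step of the original proof in which convergence in mean is inferred from convergence in probability and bounded first moments. Section 3.3 shows that this inference can fail.

The second half of the proof uses nothing about likelihoods. It therefore applies to blockwise variants, such as the imputation-conditional consistency algorithm of Liang et al.\ (2018), whenever a full sweep is known to estimate a contraction consistently.

\appendix
\section*{Appendix}

\paragraph{1. Proof of consistency of one update.}

Let $P_u$ denote probability for one I-step from the current value $u$, given the observed data, and let $\theta^+$ be the resulting update (\ref{cstep}). Define
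\[
\tilde G_n(\theta|u)=\frac1n\sum_{i=1}^nq_{\theta,u}(Y_i),\qquad
W(\theta)=\hat G_n(\theta)-\tilde G_n(\theta|u).
\]
Let $N_n(\eta)$ be the $\eta$-covering number of $\{q_{\theta,u}:\theta,u\in\Theta_n\}$ in $L_1(\mathbb P_n)$, with centers in the class, where $\mathbb P_n$ is the empirical measure of $Y_1,\ldots,Y_n$. As usual, suprema and selected maximizers are taken to be measurable. The constants below do not depend on $n$.

\begin{itemize}
\item[(A1)] $\ell_\theta(y,z)$ is continuous in $\theta$ and measurable in $(y,z)$.

\item[(A2)] There is $B$ such that $|q_{\theta,u}(y)|\le B$ for all $\theta,u,y$. For every $\eta>0$, $\log N_n(\eta)=o_p(n)$.

\item[(A2$'$)] For almost every observed sequence and every $\eta>0$, there are $c'>0$ and finite sets $S_{n,u}\subset\Theta_n$, with $\sup_u\log|S_{n,u}|=o(n)$, such that the following holds for all large $n$ and all $u$. With $P_u$-probability at least $1-e^{-c'n}$, every $\theta\in\Theta_n$ has an $s\in S_{n,u}$ satisfying
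\[
\frac1n\sum_{i=1}^n|q_{\theta,u}-q_{s,u}|(Y_i)\le\eta,\qquad
\frac1n\sum_{i=1}^n|\ell_\theta-\ell_s|(Y_i,\tilde Z_i)\le\eta.
\]

\item[(A3)] There are $b,v>0$ such that $E_u|\ell_\theta(Y_i,\tilde Z_i)-q_{\theta,u}(Y_i)|^m\le m!\,b^{m-2}v/2$ for all $\theta,u,i$ and all integers $m\ge2$.

\item[(A4)] For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $u$, the inequality $\|\theta-M(u)\|\ge\epsilon$ implies $G_n(\theta|u)\le G_n(M(u)|u)-\delta$.

\item[(C1)] The penalty is nonnegative, the maximum in (\ref{cstep}) is attained, and $\sup_u\pen_n(M(u))\to0$.
\end{itemize}

We use four textbook inequalities. In them $X_1,\ldots,X_n$ are independent, and $\sigma_1,\ldots,\sigma_n$ are independent fair signs, independent of the $X_i$.
\begin{itemize}
\item {\it Symmetrization.} For a uniformly bounded class of functions $g$,
\[
E\sup_g\Big|\sum_i\{g(X_i)-Eg(X_i)\}\Big|\le2E\sup_g\Big|\sum_i\sigma_ig(X_i)\Big|.
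\]
\item {\it Finite maxima.} For $N$ vectors $x\in[-B,B]^n$, $E\max_x|n^{-1}\sum_i\sigma_ix_i|\le B\sqrt{2\log(2N)/n}$.
\item {\it McDiarmid.} If changing one $X_i$ changes $V=V(X_1,\ldots,X_n)$ by at most $2B/n$, then $P(V>EV+\eta)\le e^{-n\eta^2/(2B^2)}$.
\item {\it Bernstein.} If $EX_i=0$ and $E|X_i|^m\le m!\,b^{m-2}v/2$ for all $m\ge2$, then $P(|n^{-1}\sum_iX_i|>\eta)\le2e^{-n\eta^2/(2v+2b\eta)}$.
\end{itemize}
See van der Vaart and Wellner (1996, Sections 2.2--2.3) for the first and last, and Boucheron et al.\ (2013, Sections 2.5 and 6.1) for the other two.

\begin{theorem}\label{one}
Under (A1)--(A4), (A2$'$) and (C1), for almost every observed sequence and every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\sup_uP_u\big(\|\theta^+-M(u)\|>\epsilon\big)\le e^{-cn}.
\]
\end{theorem}

\begin{proof}
Let $V_n=\sup_{\theta,u}|\tilde G_n(\theta|u)-G_n(\theta|u)|$, a function of the observed data. Symmetrizing and passing to an $\eta$-net gives
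\[
EV_n\le2E\min\Big\{B,\ \eta+B\sqrt{2\log(2N_n(\eta))/n}\Big\}.
\]
By (A2) and bounded convergence, $\limsup_n EV_n\le2\eta$ for every $\eta$, so $EV_n\to0$. Changing one observation changes $V_n$ by at most $2B/n$. McDiarmid's inequality and the Borel--Cantelli lemma give $V_n\to0$ almost surely.

Fix an observed sequence for which this and (A2$'$) hold, and take $\eta=\delta/10$ with $\delta$ from (A4). On the event in (A2$'$),
\begin{equation}\label{net}
\sup_\theta|W(\theta)|\le2\eta+\max_{s\in S_{n,u}}|W(s)|.
\end{equation}
Hence, by (A3) and Bernstein's inequality,
\begin{equation}\label{tail}
P_u\big(\sup_\theta|W(\theta)|>3\eta\big)\le e^{-c'n}+2|S_{n,u}|e^{-n\eta^2/(2v+2b\eta)}\le e^{-cn}
\end{equation}
for some $c>0$, all large $n$ and all $u$. For large $n$ we also have $V_n\le\eta$ and $\sup_u\pen_n(M(u))\le\eta$. Outside the event in (\ref{tail}), therefore, $\sup_\theta|\hat G_n(\theta)-G_n(\theta|u)|\le4\eta$, and (\ref{cstep}) yields
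\[
G_n(\theta^+|u)\ge\hat G_n(\theta^+)-4\eta\ge\hat G_n(M(u))-5\eta\ge G_n(M(u)|u)-9\eta.
\]
Since $9\eta<\delta$, (A4) gives $\|\theta^+-M(u)\|<\epsilon$.
\end{proof}

\noindent{\bf Remark R1} {\it (On the original conditions).}
Condition (A2) follows from the condition of that name in Liang et al.\ (2018). Their parts (a) and (b) bound the conditional mean of an envelope uniformly, which gives $B$. Their part (c) bounds the entropy of the truncated functions $q_{\theta,u}1(m_n^*\le\zeta)$, where $m_n^*$ is uniformly integrable. Removing the truncation increases distances by at most $2B\,\mathbb P_n(m_n^*>\zeta)$, whose mean tends to $0$ uniformly in $n$ as $\zeta\to\infty$. They state (A4) and (C1) along a path that is treated as an arbitrary subset of $\Theta_n$, which is why we state them for all $u$. Only the values $u$ that the algorithm can visit matter.

\medskip
\noindent{\bf Remark R2} {\it (On the covering condition).}
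Condition (A2$'$) is used only through (\ref{net}), the reduction to a net that the original proof takes for granted. Sets of the required size satisfying its first inequality already exist under (A2). Indeed, $\inf_{\eta>0}\{\eta+\sqrt{\log N_n(\eta)/n}\}$ is bounded, tends to $0$ in probability, and changes by at most $2B/n$ with one observation. Like $V_n$, it therefore tends to $0$ almost surely. What (A2$'$) adds is that the nets also serve for the imputed sample.

If $\ell_\theta$ is uniformly bounded, as their (A2)(a) requires when read literally, an ordinary entropy condition can be used instead. Suppose that the log-covering numbers of $\{\ell_\theta\}$, in the empirical $L_1$-norm of the pairs $(Y_i,\tilde Z_i)$, are $o(n)$ in $P_u$-probability, uniformly in $u$. The first paragraph of the proof uses only independence and boundedness. Applied to these pairs under $P_u$, it gives the bound $e^{-cn}$ in (\ref{tail}) directly.

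\paragraph{2. Proof of consistency of the iterates and their average.}

From now on, $P$ and $E$ are conditional on the observed data. Write $d_t=\|\theta_n^{(t)}-\theta^*\|$ and $e_t=\|\theta_n^{(t)}-M(\theta_n^{(t-1)})\|$. One more condition is needed.
\begin{itemize}
\item[(A5)] There is $\lambda\in(0,1)$ such that $\|M(u)-\theta^*\|\le\lambda\|u-\theta^*\|$ for all large $n$ and all $u$.
\end{itemize}

\noindent{\bf Remark R3} {\it (On the contraction condition).}
Liang et al.\ (2018) assume that the derivative of $M$ has operator norm at most $\lambda$, and use this only in the form (A5). On a convex parameter space the implication is the mean value inequality, since $M(\theta^*)=\theta^*$ by Jensen's inequality.

\begin{theorem}\label{main}
Let the C-step be (\ref{cstep}). Suppose that (A1)--(A5), (A2$'$) and (C1) hold, and that $K=\sup_{n,t}E\|\theta_n^{(t)}\|<\infty$. Then, for almost every observed sequence,
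\begin{itemize}
\item[(i)] $\|\theta_n^{(t)}-\theta^*\|=o_p(1)$ as $n,t\to\infty$;
\item[(ii)] $\|T^{-1}\sum_{t=1}^T\theta_n^{(t)}-\theta^*\|\le T^{-1}\sum_{t=1}^Td_t=o_p(1)$ as $n,T\to\infty$ with $\log T=o(n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and call step $j$ {\it accurate} if $e_j\le\epsilon$. By Theorem \ref{one}, applied conditionally on the previous iterate, each step is inaccurate with probability at most $e^{-cn}$ when $n$ is large.

Put $r_j=(1-\lambda)d_j-\epsilon$ and $D_j=\|\theta_n^{(j+1)}-\theta_n^{(j)}\|$, so that $ED_j\le2K$. If step $j+1$ is accurate, then (A5) gives $d_{j+1}\le\lambda d_j+\epsilon$. Rearranging this in two ways,
\[
r_{j+1}\le\lambda r_j,\qquad r_j\le d_j-d_{j+1}\le D_j.
\]
Consequently, if $s<t$ and steps $s+1,\ldots,t$ are accurate, then
\begin{equation}\label{key}
(1-\lambda)d_t\le\epsilon+\lambda^{t-s}D_s.
\end{equation}
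For (i), take $s=t-k$ with $k=\min(t,n)$. By Markov's inequality,
\[
P\big((1-\lambda)d_t>2\epsilon\big)\le ne^{-cn}+2K\lambda^k/\epsilon\to0.
\]
For (ii), take $s=0$ and average (\ref{key}) over $t=1,\ldots,T$:
\[
P\Big(\frac{1-\lambda}{T}\sum_{t=1}^Td_t>2\epsilon\Big)\le Te^{-cn}+\frac{2K}{(1-\lambda)T\epsilon}\to0.\qedhere
\]
\end{proof}

Since (ii) controls the average distance, both conclusions pass at once to Lipschitz functions of the parameter. If the moment bound is assumed only unconditionally, the same proof gives (i) and (ii) in unconditional probability. The next corollary covers the algorithm as originally defined, with an arbitrary consistent C-step.

\begin{corollary}\label{general}
For any C-step, suppose only that (A5) holds and $K<\infty$. If $\sup_tP(e_t>\epsilon)\to0$ for every $\epsilon>0$, then (i) holds. If $T=T_n\to\infty$ and $\max_{t\le T}e_t=o_p(1)$, then $d_T$ and $T^{-1}\sum_{t=1}^Td_t$ are $o_p(1)$.
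\end{corollary}

\begin{proof}
Inequality (\ref{key}) used only (A5). For the first claim, apply it with $s=t-k$ for fixed $k$ to get $\limsup_{n,t\to\infty} P((1-\lambda)d_t>2\epsilon)\le2K\lambda^k/\epsilon$, and let $k\to\infty$. For the second, apply it with $s=0$.
\end{proof}

\begin{corollary}\label{long}
In Theorem \ref{main}, suppose also that for every $\gamma>0$,
\[
\tau_n(\gamma)=\sup_tE\big[\|\theta_n^{(t)}\|\,1(\|\theta_n^{(t)}\|>e^{\gamma n})\big]\to0.
\]
Then (ii) holds as $n,T\to\infty$ at arbitrary relative rates. In particular, this is so if the norms of the iterates are uniformly integrable, or if $\sup_{\theta\in\Theta_n}\|\theta\|\le e^{o(n)}$.
\end{corollary}

\begin{proof}
Part (i) and the moment bound give $\|\theta^*\|=O(1)$. Use (\ref{key}) on the event that the last $\min(t,n)$ steps are accurate, and $d_t\le\|\theta^*\|+\|\theta_n^{(t)}\|$ on its complement. This gives
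\[
Ed_t\le\frac{\epsilon+2K\lambda^{\min(t,n)}}{1-\lambda}+\big(\|\theta^*\|+e^{cn/2}\big)ne^{-cn}+\tau_n(c/2).
\]
Average over $t\le T$, let $n,T\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\section*{References}

\begin{description}
\item[] Balakrishnan, S., Wainwright, M.J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. {\it Annals of Statistics}, {\bf 45}, 77--120. arXiv:1408.2156.

\item[] Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\item[] Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. {\it Computational Statistics Quarterly}, {\bf 2}, 73--82.

\item[] Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it Journal of the Royal Statistical Society, Series B}, {\bf 39}, 1--38.

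\item[] Fang, Y. and Liang, F. (2026). Stochastic neural networks for causal inference with missing confounders. arXiv:2603.01230.

\item[] Kim, S., Sun, Y. and Liang, F. (2026). Sublinearly structured deep neural networks achieve feature learning consistency for compositional functions. arXiv:2606.23477.

\item[] Liang, F., Jia, B., Xue, J., Li, Q. and Luo, Y. (2018). An imputation-consistency algorithm for high-dimensional missing data problems and beyond. arXiv:1802.02251v1. Journal version: An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. {\it Journal of the Royal Statistical Society, Series B}, {\bf 80}, 899--926.

\item[] Nielsen, S.F. (2000). The stochastic EM algorithm: Estimation and asymptotic results. {\it Bernoulli}, {\bf 6}, 457--489.

\item[] Ostrowski, A.M. (1967). The round-off stability of iterations. {\it Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, {\bf 47}, 77--81.

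\item[] Sun, Y. and Liang, F. (2022). A kernel-expanded stochastic neural network. arXiv:2201.05319.

\item[] van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\item[] Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729.

\item[] Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: A unified framework and statistical guarantees. arXiv:1511.08551.

\item[] Zhang, Z. and Li, Y. (2026). Substantive-model-compatible multiple imputation for Cox regression with a diverging number of covariates. arXiv:2605.21757.
\end{description}

\end{document}
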